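# The Generalization Error of the Random Feature Model at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The random feature model is a two-layer network in which only the output weights are learned. We study a student with $K$ hidden units that learns a single-neuron teacher from $N$-dimensional Gaussian inputs. Its asymptotic generalization error is known when $K$ grows polynomially with $N$. We remove this restriction. For every square-integrable activation and every width, the error satisfies one scalar equation up to an inverse power of $\min(K,e^{N})$, with absolute constants. For the error function activation we obtain the exact asymptotics, including the prefactor, at exponential width. For ReLU we obtain a closed formula valid at all superpolynomial widths, where the random features are asymptotically as good as the best $K$ features that can be chosen without knowing the teacher.

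## 1 Introduction

Wide neural networks in the lazy training regime behave like linear models built on the features present at initialization. The random feature model (RFM) isolates this behavior by freezing the first layer. In the student-teacher framework it raises a concrete question: how small is the error of a fully trained student with $K$ hidden units in dimension $N$?

Worschech and Rosenow (2023) address this question in two regimes. For $K\propto N$ they linearize the feature correlations and compute a positive error plateau for the error function and ReLU activations. For large $K$ they show that exponentially many student vectors are needed before one of them is aligned with the teacher, and they infer that perfect learning requires exponential width. This second argument does not give a value for the error.

In this paper we determine the error without assuming any relation between $K$ and $N$. Let $\lambda_\ell$ be the eigenvalues of the feature correlation kernel and $d_\ell$ their multiplicities. For non-polynomial activations, Theorem 1 says that the asymptotic generalization error $\epsilon_g^*$ satisfies

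$$
\Big|\sum_{\ell\ge0}\frac{d_\ell\lambda_\ell}{K\lambda_\ell+2\epsilon_g^*}-1\Big|\le\delta,\qquad \delta=\min(K,e^{N-1})^{-\gamma},\tag{1}
$$

with probability at least $1-2\delta$, as soon as $K$ and $N$ exceed an absolute constant. The exponent $\gamma>0$ is also absolute. We then solve this equation for the two activations above and find the accuracies for which exponential width is needed.

## 2 Related work

Ghorbani et al. (2021) showed that a student of width between $N^{\ell}$ and $N^{\ell+1}$ learns the part of the target of degree at most $\ell$. The transitions at $K\asymp N^\ell$ were computed by Hu, Lu and Misiakiewicz (2024), following work on kernel regression by Xiao et al. (2022). In these results $\ell$ is fixed and the error term is an additive $o(1)$. At superpolynomial width they only say that the error tends to zero.

The equation in (1) is itself not new. It is the noiseless case of an approximation to Gaussian process learning curves (Sollich and Halees, 2002; see also Bordelon et al., 2020). Rigorous versions exist for sub-Gaussian or similarly concentrated features (Dereziński et al., 2020; Cheng and Montanari, 2024; Defilippis et al., 2024). Misiakiewicz and Saeed (2024) obtain multiplicative bounds for kernel regression on the sphere, using hypercontractivity at a fixed degree. Oliveira and Paquette (2026) work with the analogous formula for harmonic targets under a universality assumption. For the related random tensor model, Yaskov (2021) proves the Marchenko–Pastur law for degrees $o(\sqrt N)$. At exponential width the relevant degrees are of order $N$ or larger. Our contribution is a proof that needs no moment assumption on the eigenfunctions and is uniform in the degree.

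Beyond polynomial width, the results known to us are bounds. Yehudai and Shamir (2019) proved an exponential lower bound for a ReLU neuron with large weights and a suitable bias. Hsu et al. (2021) determined the width needed for Lipschitz targets up to constant factors in the exponent. Bach (2017a) gave upper bounds in terms of degrees of freedom, with logarithmic oversampling. Closest to Section 6 is the work of Wu and Long (2022). They identify the error of the best $K$ fixed features with an eigenvalue tail, and for ReLU they bound it below by $K^{-3/(N-1)}$ up to a factor polynomial in $N$. We find the asymptotically exact value and show that random features attain it.

## 3 Setup

Let $N\ge3$ and $n=N-1$, and let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^N$. The student directions $w_1,\dots,w_K$ and the teacher direction $b$ are independent with law $\nu$. For an input $\xi\sim\mathcal N(0,I_N)$ and an activation $g$ that is square integrable under the standard Gaussian law, the generalization error is

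$$
\epsilon_g(c)=\frac12\Big\langle\Big(g(b\cdot\xi)-\sum_{i=1}^Kc_i\,g(w_i\cdot\xi)\Big)^2\Big\rangle_\xi=\frac12k(1)+\frac12c^T\tilde Qc-c^T\tilde R .
$$

Here $\tilde Q_{ij}=k(w_i\cdot w_j)$, $\tilde R_i=k(w_i\cdot b)$ and $k(q)=\sum_ja_jq^j$, where the $a_j$ are the squared Hermite coefficients of $g$. We write $\epsilon_g^*=\min_c\epsilon_g(c)$. The symbols $\mathbb P$ and $\mathbb E$ refer to $(w_1,\dots,w_K,b)$, and $C$ denotes absolute constants.

We use standard facts on spherical harmonics (Atkinson and Han, 2012). The harmonics of degree $\ell$, and of degree at most $\ell$, span spaces of dimension

$$
d_\ell=\binom{\ell+n-1}{n-1}+\binom{\ell+n-2}{n-1},\qquad D_\ell=\binom{\ell+n}{n}+\binom{\ell+n-1}{n}\le\Big(1+\frac\ell n\Big)d_\ell .\tag{2}
$$

Let $P_\ell$ be the Gegenbauer polynomial normalized by $P_\ell(1)=1$. In integrals against $\nu$, the variable $q$ denotes one coordinate. The nonzero moments of $P_\ell$ are

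$$
\int q^{\ell+2j}P_\ell\,d\nu=\frac{(\ell+2j)!\,\Gamma(N/2)}{2^{\ell+2j}\,j!\,\Gamma(N/2+\ell+j)},\qquad j\ge0.\tag{3}
$$

Thus $k=\sum_\ell m_\ell P_\ell$, with $m_\ell=d_\ell\lambda_\ell$ and $\lambda_\ell=\int kP_\ell\,d\nu\ge0$. We set

$$
\tau_L=\sum_{\ell>L}m_\ell,\qquad F(\kappa)=\sum_\ell\frac{d_\ell\lambda_\ell}{\lambda_\ell+\kappa}.
$$

The function $F$ is continuous and decreasing, and $\kappa F(\kappa)$ is increasing. To count dimensions we use

$$
h(t)=(1+t)\log(1+t)-t\log t,\qquad H(y)=e^{nh(y/n)} .
$$

The entropy bounds on binomial coefficients give $D_\ell\le2H(\ell)$, and $D_\ell\ge H(\ell)/\sqrt{8\min(\ell,n)}$ for $\ell\ge1$.

Let $Y_{\ell j}$ be orthonormal spherical harmonics and put $x(w)=(\sqrt{\lambda_\ell}\,Y_{\ell j}(w))_{\ell,j}$. Then $x(w)\cdot x(w')=k(w\cdot w')$. The operator $\Sigma=\int xx^Td\nu$ is diagonal with entries $\lambda_\ell$, and $|x(w)|^2=\operatorname{tr}\Sigma=k(1)$ for every $w$. With $x_i=x(w_i)$ and $\rho\ge0$, define

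$$
v_\rho=\min_c\Big\{\Big|x(b)-\sum_ic_ix_i\Big|^2+\rho|c|^2\Big\}=x(b)^TU_\rho\,x(b).\tag{4}
$$

Here $U_\rho=(I+\rho^{-1}\sum_ix_ix_i^T)^{-1}$ for $\rho>0$, and $U_0$ projects onto the orthogonal complement of the $x_i$. The first term in braces equals $2\epsilon_g(c)$, so $v_0=2\epsilon_g^*$. Formula (4) makes sense for any $\lambda_\ell\ge0$ with finite trace. It shows that $v_\rho$ increases with $\rho$ and with each $\lambda_\ell$, and decreases when a student vector is added.

## 4 Dynamics of the Output Weights

Worschech and Rosenow (2023) describe online learning with rate $\eta$ by the mean path

$$
\frac{dc}{d\alpha}=-\eta\,(\tilde Qc-\tilde R)=-\eta\nabla\epsilon_g,
$$

where $\alpha$ is the number of examples per hidden unit. We take this equation as given and recall the usual convexity estimate.

For any $c^\circ$, the derivative of $\frac12|c-c^\circ|^2$ is at most $-\eta[\epsilon_g(c)-\epsilon_g(c^\circ)]$. Since $\epsilon_g$ decreases along the path,

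$$
\epsilon_g(c(\alpha))\le\epsilon_g(c^\circ)+\frac{|c(0)-c^\circ|^2}{2\eta\alpha}.
$$

Hence the error converges to $\epsilon_g^*$. Taking for $c^\circ$ the minimizer in (4) gives

$$
v_0\le2\epsilon_g(c(\alpha))\le v_\rho+\rho|c(0)|^2\qquad\text{for }\eta\alpha\ge2/\rho .\tag{5}
$$

An upper bound on $v_\rho$ with $\rho>0$ therefore controls both the plateau and the time needed to reach it.

## 5 Asymptotic Generalization Error at Arbitrary Width

Put $W=\min(K,e^{n})$.

**Theorem 1.** *There are absolute constants $\gamma>0$ and $\delta_0\in(0,\frac12]$ such that the following holds for every $g$, all $N\ge3$, $K\ge1$, $\kappa>0$, and every $\delta$ with $W^{-\gamma}\le\delta\le\delta_0$.*

*(a) If $F(\kappa)\le(1-\delta)K$, then with probability at least $1-\delta$ we have $2\epsilon_g^*\le v_\rho\le K\kappa$, where $\rho=\delta K\kappa/2$.*

*(b) If $F(\kappa)\ge(1+\delta)K$, then with probability at least $1-\delta$ we have $2\epsilon_g^*\ge K\kappa$.*

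By (5), on the event in (a) the mean path satisfies $2\epsilon_g\le K\kappa(1+\delta|c(0)|^2/2)$ once $\eta\alpha\ge4/(\delta K\kappa)$, however badly $\tilde Q$ is conditioned.

If $g$ is not a polynomial, infinitely many $\lambda_\ell$ are positive by (3), and $F$ has an inverse $\kappa(\cdot)$ on $(0,\infty)$. Applying the theorem at $\kappa((1\pm\delta)K)$ gives (1). We define the predicted error $\hat\epsilon=K\kappa(K)/2$, which is the positive solution of

$$
\sum_\ell\frac{m_\ell}{K\lambda_\ell+2\hat\epsilon}=1.\tag{6}
$$

**Corollary 2.** *Let $g$ be non-polynomial, let $\delta$ be as in Theorem 1, and put*

$$
p=2+4\max\{D_L\lambda_L/\tau_L:\ d_L\le4K\}.
$$

*Then $|\log(\epsilon_g^*/\hat\epsilon)|\le2p\delta$ with probability at least $1-2\delta$. If $N,K\to\infty$ with $p$ bounded, then $\mathbb E|\epsilon_g^*/\hat\epsilon-1|\to0$.*

The corollary is derived in Appendix A.2.

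As a check, let $K/N\to\beta\in(0,\infty)$. By (3), $m_1\to a_1$ and $\tau_1\to\tau=k(1)-a_0-a_1$, so (6) becomes

$$
\frac{a_1}{\beta a_1+2\hat\epsilon}+\frac{\tau}{2\hat\epsilon}=1.
$$

For the error function, $a_1=1/\pi$ and $\tau=1/3-1/\pi$, and the solution is the curve found by Worschech and Rosenow. As $\beta\to\infty$ we recover their plateaus $\tau/2$, namely $\frac16-\frac1{2\pi}$ for the error function and $\frac18-\frac1{4\pi}$ for ReLU.

We now prove Theorem 1. We first treat kernels whose eigenvalues are not too large, with $\rho>0$, and then remove both restrictions. The main step is a variance bound.

**Lemma 3.** *There is an absolute $\gamma_1\in(0,\frac14]$ such that, if $\|\Sigma\|\le T$, $\operatorname{tr}\Sigma\le4KT$ and $\rho>0$, then $\operatorname{Var}v_\rho\le CK^2T^2W^{-\gamma_1}$.*

The proof, in Appendix A.1, expands $v_\rho$ in spherical harmonics of the teacher direction. The low harmonics fluctuate little because each student vector has a small influence on them. The high harmonics are small for every configuration of the student. Given Lemma 3, the classical leave-one-out computation (as in Bai and Zhou, 2008) yields a self-consistent equation.

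**Lemma 4.** *Under the assumptions of Lemma 3, put $\bar v=\mathbb Ev_\rho$ and $s=(\rho+\bar v)/(K+1)$. Then*

$$
|K-\rho/s-F(s)|\le2+CK\,(KT/\rho)^2\,W^{-\gamma_1/2}.
$$

*Proof.* Write $x=x(b)$, $v=v_\rho$ and $U=U_\rho$. Let $U^+$ be the operator obtained by adding $b$ to the student vectors. The Sherman–Morrison formula gives

$$
U-U^+=\frac{Uxx^TU}{\rho+v},\qquad \frac{U^+x}{\rho}=\frac{Ux}{\rho+v}.\tag{7}
$$

Since $0\preceq U\preceq I$, the first operator is positive with trace at most $1$.

Take expectations in $U^+(I+\rho^{-1}\sum_ix_ix_i^T+\rho^{-1}xx^T)=I$. The $K+1$ points are exchangeable, so

$$
I=\mathbb EU^++(K+1)\,\mathbb E\frac{Uxx^T}{\rho+v}.
$$

Independence gives $\mathbb E[Uxx^T]=\mathbb E[U]\Sigma$, and therefore

$$
\mathbb E[U](I+\Sigma/s)-I=\mathbb E[U-U^+]+(K+1)\,\mathbb E\frac{(v-\bar v)\,Uxx^T}{(\rho+v)(\rho+\bar v)}.
$$

Multiply on the right by $\Sigma(I+\Sigma/s)^{-1}$, which has norm at most $s$ and trace $sF(s)$, and take the trace. Since $\operatorname{tr}(\mathbb E[U]\Sigma)=\bar v$, we get

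$$
|\bar v-sF(s)|\le s\big(1+(K+1)\operatorname{tr}\Sigma\cdot\mathbb E|v-\bar v|/\rho^2\big).
$$

Divide by $s$, use $\bar v/s=K+1-\rho/s$, and apply Lemma 3. ∎

*Proof of Theorem 1.* In (b) we may increase $\kappa$ until $F(\kappa)=(1+\delta)K$. In both parts we rescale the kernel so that $\kappa=1$. Take $\gamma=\gamma_1/40$, so that $W^{-\gamma_1}\le\delta^{40}$ and $K\ge\delta^{-40}$. All inequalities below hold once $\delta_0$ is a small enough absolute constant. We choose

$$
(T,\rho)=(\delta^{-4},\ \delta K/2)\ \text{ in (a)},\qquad(T,\rho)=(8/\delta,\ \delta^4K)\ \text{ in (b)}.
$$

Replace each $\lambda_\ell$ by $\min(\lambda_\ell,T)$, and mark the resulting quantities with a prime. Since $\min(\lambda,T)\le(T+1)\lambda/(\lambda+1)$, we have $\operatorname{tr}\Sigma'\le(T+1)F(1)\le4KT$. In both cases $T\le\delta^{-4}$ and $KT/\rho\le8\delta^{-5}$. Write $F_T$ for the truncated version of $F$, and put $\bar v=\mathbb Ev'_\rho$ and $s=(\rho+\bar v)/(K+1)$. Lemmas 3 and 4 and Chebyshev's inequality give

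$$
|K-\rho/s-F_T(s)|\le\delta^2K,\qquad\mathbb P\big(|v_\rho'-\bar v|>\delta K/8\big)\le\delta^5.\tag{8}
$$

We also use the Schur complement formula. For a Gram matrix $G$, the $i$-th diagonal entry of $(G+\rho)^{-1}$ is $1/(\rho+v^{(i)})$, where $v^{(i)}$ is the quantity (4) with point $i$ as teacher and the other points as students.

**(a)** If $s\ge1$, then $\rho/s+F_T(s)\le(1-\delta/2)K$, contradicting (8). Thus $s<1$ and $\bar v<K+1-\delta K/2$. Consequently

$$
\mathbb P\big(v'_\rho>(1-\delta/4)K\big)\le\delta^5.\tag{9}
$$

It remains to undo the truncation. Let $G$ and $G'$ be the two Gram matrices of the $K+1$ points $w_1,\dots,w_K,b$. Let the columns of $Z$ hold the values at these points of the finitely many $Y_{\ell j}$ with $\lambda_\ell>T$. Then

$$
G'+\rho=A+TZZ^T,\qquad G+\rho=A+Z\Lambda Z^T,
$$

with $A\succeq\rho I$ and $\Lambda$ positive and diagonal.

Put $Y=\sqrt T A^{-1/2}Z$, and let $\Pi$ be the projection onto $\ker Y^T$. We have

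$$
(G'+\rho)^{-1}=A^{-1/2}(I+YY^T)^{-1}A^{-1/2},\qquad(G+\rho)^{-1}\succeq A^{-1/2}\Pi A^{-1/2}.
$$

The matrix $(I+YY^T)^{-1}-\Pi$ is positive semidefinite, with trace at most $\operatorname{tr}(I+Y^TY)^{-1}$. Therefore

$$
\operatorname{tr}\big[(G'+\rho)^{-1}-(G+\rho)^{-1}\big]\le\rho^{-1}\operatorname{tr}(I+Y^TY)^{-1}.
$$

By the Woodbury identity, $(I+Y^TY)^{-1}=I-TZ^T(G'+\rho)^{-1}Z$ is the block of $U'^{+}$ on the truncated coordinates, where $\Sigma'$ equals $T$. Its expected trace is thus at most $\mathbb E\operatorname{tr}(\Sigma'U'^+)/T\le\bar v/T\le(K+1)/T$. The Schur formula and exchangeability now give

$$
\mathbb E\Big[\frac1{\rho+v'_\rho}-\frac1{\rho+v_\rho}\Big]\le\frac1{T\rho}=\frac{2\delta^3}K.
$$

The expression in brackets is nonnegative. It is at least $\delta/(16K)$ when $v'_\rho\le(1-\delta/4)K$ and $v_\rho>K$. By Markov's inequality and (9), $\mathbb P(v_\rho>K)\le32\delta^2+\delta^5\le\delta$.

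**(b)** Termwise comparison gives $F_T(1)\ge\frac T{T+1}F(1)\ge(1+3\delta/4)K$. If $s\le1+\delta/2$, then

$$
F_T(s)\ge\frac{F_T(1)}{1+\delta/2}\ge(1+\delta/8)K,
$$

contradicting (8). Hence $\bar v\ge(1+3\delta/8)K$, and

$$
\mathbb P\big(v'_\rho<(1+\delta/4)K\big)\le\delta^5.\tag{10}
$$

It remains to remove $\rho$. The operator $U'_\rho-U'_0$ is positive. Its nonzero eigenvalues are $\rho/(\rho+\mu)$, where $\mu$ runs over the nonzero eigenvalues of $\tilde Q'$. Averaging first over $b$, and then using the Schur formula and monotonicity in $K$, we find

$$
\mathbb E[v'_\rho-v'_0]\le T\rho\,\mathbb E\operatorname{tr}(\tilde Q'+\rho)^{-1}\le TK\,\mathbb E\frac{\rho}{\rho+v'_\rho}\le TK(\delta^4+\delta^5)\le16\delta^3K.
$$

Markov's inequality and (10) give $\mathbb P(v_0'<K)\le64\delta^2+\delta^5\le\delta$. Since $2\epsilon_g^*=v_0\ge v'_0$, this proves (b). ∎

## 6 The Approach to Perfect Learning

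We now solve (6) at widths where the error vanishes. For deterministic $a$, we write $\epsilon_g^*\sim a$ if $\mathbb E|\epsilon_g^*/a-1|\to0$. This determines both the typical and the average error. The calculations are in Appendices A.3 and A.4.

We begin with $g(x)=\operatorname{erf}(x/\sqrt2)$. For $t>0$ put $S=\sqrt{1+3t+3t^2}$ and

$$
r=\Big(\frac{1+t}{1+2t+S}\Big)^2,\qquad\omega=\Big(\frac{t}{1+2t+S}\Big)^2,\qquad I(t)=-\frac t2\log r-\frac12\log(2S-1-3t).
$$

**Theorem 5 (error function).** *Let $N,K\to\infty$.*

*(a) If $\log K=O(N)$, then $\epsilon_g^*\sim\hat\epsilon$. If $\log K\le\gamma N^2/2$, then $\epsilon_g^*/\hat\epsilon\to1$ in probability.*

*(b) Let $L$ be odd, with $L/N\to t\in(0,\infty)$ and $K/d_L\to\beta\in(0,\infty)$. Then $\epsilon_g^*\sim y\,m_L/2$, where $y$ is the unique positive solution of*

$$
\sum_{j\in\mathbb Z}\frac{r^j}{y+\beta\omega^j}=1.\tag{11}
$$

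*(c) If $N^{-1}\log K\to h(t)$ with $t\in(0,\infty)$, then $-N^{-1}\log\epsilon_g^*\to I(t)$ in probability, and $-N^{-1}\log\mathbb E\epsilon_g^*\to I(t)$.*

At polynomial width at most one degree is partially learned, and (6) reduces to a quadratic equation. Equation (11) shows that at exponential width all odd degrees at bounded distance from $L$ are partially learned at once.

For ReLU a single closed formula covers all superpolynomial widths.

**Theorem 6 (ReLU).** *Let $g(x)=\max(x,0)$, and let $N,K\to\infty$ at arbitrary rates. Then $\epsilon_g^*\sim\hat\epsilon$. If moreover $\log K/\log N\to\infty$, then*

$$
\epsilon_g^*\sim\frac{1}{6\pi\sqrt{2\pi}}\,\big[N\,t(1+t)\big]^{-3/2},\qquad\text{where } h(t)=\frac{\log K}{N-1}.\tag{12}
$$

*In this regime, the smallest teacher-averaged error attainable with any $K$ square-integrable features chosen independently of the teacher is also asymptotic to (12).*

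For example, $e^{h(t)}/(et)\to1$ as $t\to\infty$. So for $\log K\gg N$ the error is asymptotic to

$$
\frac{e^3}{6\pi\sqrt{2\pi}}\,N^{-3/2}K^{-3/(N-1)}.
$$

Together with monotonicity in $K$, these theorems decide when exponential width is necessary.

- **ReLU.** The error $aN^{-3/2}$ is first reached at $K=e^{(h(t)+o(1))N}$, where $t(1+t)=(6\pi\sqrt{2\pi}\,a)^{-2/3}$. Exponential width is needed exactly for errors $O(N^{-3/2})$.
- **Error function.** We have $I(t)\ge t\log2$ by (15) below, and $I(t)\to0$ as $t\to0$. Exponential width is needed exactly for exponentially small errors.

An error that merely tends to zero is obtained at every superpolynomial width, in agreement with Ghorbani et al. (2021). If $\log K=o(N)$, all overlaps $w_i\cdot b$ tend to zero uniformly in probability. Alignment of one student vector with the teacher is therefore sufficient for perfect learning but not necessary.

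## 7 Conclusion

One scalar equation governs the asymptotic generalization error of the random feature model for every activation and every width, provided $K$ and $N$ are large. It contains the known plateaus at linear width, and it gives exact asymptotics at exponential width for the error function and ReLU activations. The result concerns a single-neuron teacher with the same activation as the student, and our statement on training time concerns the mean path. We have not optimized the exponent $\gamma$.

## References

- K. Atkinson and W. Han (2012). *Spherical Harmonics and Approximations on the Unit Sphere.* Springer.
- F. Bach (2017a). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- F. Bach (2017b). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- Z. Bai and W. Zhou (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica* 18.
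- B. Bordelon, A. Canatar and C. Pehlevan (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. arXiv:2002.02561.
- C. Cheng and A. Montanari (2024). Dimension free ridge regression. *Annals of Statistics* 52.
- L. Defilippis, B. Loureiro and T. Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
- M. Dereziński, F. Liang, Z. Liao and M. Mahoney (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. arXiv:1904.12191.
- D. Hsu, C. Sanford, R. Servedio and E.-V. Vlatakis-Gkaragkounis (2021). On the approximation power of two-layer networks of random ReLUs. arXiv:2102.02336.
- H. Hu, Y. M. Lu and T. Misiakiewicz (2024). Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
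- T. Misiakiewicz and B. Saeed (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
- D. Oliveira and E. Paquette (2026). Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- P. Sollich and A. Halees (2002). Learning curves for Gaussian process regression: approximations and bounds. arXiv:cond-mat/0105015.
- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- R. Worschech and B. Rosenow (2023). Online learning for the random feature model in the student-teacher framework. arXiv:2303.14083.
- L. Wu and J. Long (2022). A spectral-based analysis of the separation between two-layer neural networks and linear methods. *JMLR* 23; arXiv:2108.04964.
- L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu and J. Pennington (2022). Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846.
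- P. Yaskov (2021). Marchenko–Pastur law for a random tensor model. arXiv:2111.04296.
- G. Yehudai and O. Shamir (2019). On the power and limitations of random features for understanding neural networks. arXiv:1904.00687.

## Appendix

### A.1 Variance estimate

We need a bound on Gegenbauer polynomials that is uniform in degree and dimension. Its proof uses Sonin's monotone function (Szegő, 1975, Chapter 7).

**Lemma 7.** *There is an absolute $\gamma_0\in(0,\frac14]$ such that, for $i\ge1$ and $W_i=\min(H(i),e^n)$, we have $|P_i(q)|\le\sqrt2\,W_i^{-\gamma_0}$ outside a set of $\nu$-measure at most $1/(H(i)W_i)$.*

*Proof.* Put $E=i(i+n-1)$ and $y(\theta)=P_i(\cos\theta)$. Then

$$
y''+(n-1)\cot\theta\,y'+Ey=0,\qquad y(0)=1,\quad y'(0)=0.
$$

Define $\theta_*\in(0,\pi/2)$ by $(n-1)\cot\theta_*=2\sqrt E$, that is, $1/\sin\theta_*=1+2i/(n-1)$.

As long as $y>0$, the function $u=-y'/y$ satisfies $u'=E+u^2-(n-1)u\cot\theta$, with $u(0)=0$. It cannot reach $\sqrt E$ before $\theta_*$, because its derivative at the first such point would be negative. Since $\log y=-\int u$, it follows that $y>0$ and $u\le\sqrt E$ on $[0,\theta_*]$.

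The zeros of $P_i$ are real and symmetric, so they all lie in $(-\cos\theta_*,\cos\theta_*)$. If $q_a$ are the positive ones, then

$$
\frac{qP_i'(q)}{P_i(q)}=\mathbf 1_{\{i\text{ odd}\}}+\sum_a\frac{2q^2}{q^2-q_a^2}.
$$

This is nonincreasing on $[\cos\theta_*,1]$, and hence at least $P_i'(1)=E/n$. Therefore $u\ge0$ and $y\le(\cos\theta)^{E/n}$ on $[0,\theta_*]$.

The function $y^2+y'^2/E$ has derivative $-2(n-1)\cot\theta\,y'^2/E\le0$ on $(0,\pi/2]$. Using parity, we obtain for every $\theta_0\le\theta_*$

$$
P_i(q)^2\le2\,(1-\sin^2\theta_0)^{E/n}\qquad\text{for }|q|\le\cos\theta_0.\tag{13}
$$

Let $t=i/n$, $h=h(t)$ and $\bar h=\min(h,1)$, and choose $\sin\theta_0=e^{-h-\bar h}$. From $h'(t)=\log(1+1/t)\ge2/(1+2t)$ we get $e^h\ge1+2t$. Hence $e^{h+\bar h}\ge1+4t\ge1/\sin\theta_*$, so $\theta_0\le\theta_*$.

The variable $z=1-q^2$ has density proportional to $z^{n/2-1}(1-z)^{-1/2}$. The second factor is increasing, so

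$$
\nu(|q|>\cos\theta_0)\le\sin^n\theta_0=\frac1{H(i)W_i}.
$$

Finally, the function

$$
t\mapsto-t(1+t)\log\big(1-e^{-2h-2\bar h}\big)\big/\bar h
$$

is positive and continuous on $(0,\infty)$. It tends to $1$ at $0$, where $h\sim t\log(1/t)$, and to $e^{-4}$ at infinity, where $e^h\sim et$. Call its positive infimum $4\gamma_0$. Since $E/n\ge nt(1+t)/2$, the right side of (13) is at most $2e^{-2\gamma_0n\bar h}=2W_i^{-2\gamma_0}$. ∎

*Proof of Lemma 3.* Rescaling $\Sigma$ and $\rho$, we may take $T=1$. Let $V(w)=x(w)^TU_\rho\,x(w)$. By rotation invariance $\mathbb EV(w)=\bar v$ is constant, so

$$
\operatorname{Var}v_\rho=\mathbb E\|V-\bar v\|_{L^2(\nu)}^2.
$$

Let $j\ge0$ be the largest integer with $H(j)\le KW^{-1/4}$. Let $\Pi_\le$ and $\Pi_>$ project onto the harmonics of degree at most $j$ and greater than $j$.

*Low degrees.* Let $V_i$ and $U_i$ be obtained by deleting $w_i$. By (7),

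$$
\Delta_i(w):=V_i(w)-V(w)=\frac{(x(w)^TU_ix_i)^2}{\rho+x_i^TU_ix_i}\ge0,\qquad\int\Delta_i\,d\nu=\frac{x_i^TU_i\Sigma U_ix_i}{\rho+x_i^TU_ix_i}\le1.
$$

With one argument fixed, the kernel of $\Pi_\le$ has $L^2$ norm $\sqrt{D_j}$. Hence $\|\Pi_\le\Delta_i\|^2\le D_j$. Since $V_i$ does not depend on $w_i$, the Efron–Stein inequality, applied to each harmonic coefficient, gives

$$
\mathbb E\|\Pi_\le V-\bar v\|^2\le\sum_{i=1}^K\mathbb E\|\Pi_\le\Delta_i\|^2\le KD_j\le2K^2W^{-1/4}.
$$

*High degrees.* Let $f=\Pi_>f$ have norm one, and put $M_f=\int f\,xx^Td\nu$. Because $|x(w)|^2$ is constant and $\int f\,d\nu=0$,

$$
\int fV\,d\nu=-\operatorname{tr}[(I-U_\rho)M_f].
$$

The operator $I-U_\rho$ has rank at most $K$ and norm at most $1$. By the Funk–Hecke formula,

$$
\|M_f\|_{\rm HS}^2=\iint f(w)f(w')\,k(w\cdot w')^2\,d\nu\,d\nu\le\sup_{i>j}\int k^2P_i\,d\nu .
$$

Cauchy–Schwarz then gives $\|\Pi_>V\|^2\le K\sup_{i>j}\int k^2P_i\,d\nu$.

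For $i>j$ we have $H(i)>KW^{-1/4}$, and so $W_i\ge W^{3/4}$. Moreover $|P_i|\le1$, $|k|\le k(1)\le4K$, and $\int k^2d\nu=\operatorname{tr}\Sigma^2\le4K$. Splitting the integral according to Lemma 7,

$$
\int k^2P_i\,d\nu\le4\sqrt2\,KW_i^{-\gamma_0}+\frac{16K^2}{H(i)W_i}\le4\sqrt2\,KW^{-3\gamma_0/4}+16KW^{-1/2}.
$$

Adding the low and high degrees proves the lemma with $\gamma_1=3\gamma_0/4$. ∎

### A.2 Relative error and expectation

*Proof of Corollary 2.* Suppose $F(\kappa)\le2K$, and put

$$
J=-\kappa\frac{dF}{d\kappa}=\sum_\ell\frac{d_\ell\lambda_\ell\kappa}{(\lambda_\ell+\kappa)^2}.
$$

If all $\lambda_\ell<\kappa$, then $F\le2J$. Otherwise let $L$ be the largest degree with $\lambda_L\ge\kappa$. Then

$$
d_L\le2F\le4K,\qquad F\le D_L+2J,\qquad J\ge\frac{\tau_L}{4\kappa}\ge\frac{\tau_L}{4\lambda_L}.
$$

In both cases $F\le pJ$. Integrating this inequality gives

$$
\kappa(z)\le(z'/z)^p\,\kappa(z')\qquad\text{for }0<z\le z'\le2K.\tag{14}
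$$

With probability at least $1-2\delta$, Theorem 1 places $2\epsilon_g^*/K$ between $\kappa((1+\delta)K)$ and $\kappa((1-\delta)K)$. The first claim follows from (14).

For the second claim it suffices to show that $\epsilon_g^*/\hat\epsilon$ is uniformly integrable. Let $K_0=\lceil\delta_0^{-1/\gamma}\rceil$, and assume $e^n\ge K_0$.

For an integer $1\le a\le K/K_0$, form $a$ disjoint groups of $K_a=\lfloor K/a\rfloor$ student vectors. Conditionally on $b$, the errors of the groups are independent, and their law does not depend on $b$. By Theorem 1(a) with $\delta=\delta_0$ and by (14), each group has error at most $K_a\kappa(K_a/2)/2\le(4a)^p\hat\epsilon$ with probability at least $\frac12$. The whole student does at least as well as each group.

For $a>K/K_0$ we use a deterministic bound. The equation $F(\kappa)=\frac12$ forces all $\lambda_\ell\le\kappa$, and hence $\kappa(\frac12)\ge k(1)\ge2\epsilon_g^*$. By (14), $\epsilon_g^*/\hat\epsilon\le(2K)^p$.

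Together these give $\mathbb P\big(\epsilon_g^*/\hat\epsilon>(4K_0a)^p\big)\le2^{-a}$ for all integers $a\ge1$. The second moment of $\epsilon_g^*/\hat\epsilon$ is therefore bounded when $p$ is. ∎

### A.3 Details for the error function activation

*Proof of Theorem 5.* Here $k(q)=\frac2\pi\arcsin(q/2)$. Thus $j!\,a_j=\Gamma(j/2)^2/\pi^2$ for odd $j$, and only odd degrees occur. For odd $\ell$, equation (3) and Euler's integral for ${}_2F_1$ give

$$
\lambda_\ell=\frac{\Gamma(N/2)}{\pi^22^\ell}\sum_{j\ge0}\frac{\Gamma(\ell/2+j)^2}{4^jj!\,\Gamma(N/2+\ell+j)}=\frac{B(N/2,\ell/2)}{\pi^22^\ell}\int_0^1\frac{(1-u)^{N/2}\chi(u)^{\ell/2}}{u(1-u)}\,du,
$$

where $B$ is the beta function and $\chi(u)=u(1-u)/(1-u/4)$. Let $\langle\cdot\rangle_\ell$ denote the average under the normalized integrand. Then

$$
\frac{\lambda_{\ell+2}}{\lambda_\ell}=\frac{\ell\,\langle\chi\rangle_\ell}{4(N+\ell)},\qquad\frac{d_{\ell+2}}{d_\ell}=\frac{2\ell+N+2}{2\ell+N-2}\cdot\frac{(\ell+N-2)(\ell+N-1)}{(\ell+1)(\ell+2)}.
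$$

The integrand is proportional to a Beta$(\ell/2,N/2)$ density times a decreasing function, and $\chi(u)\le u$. So $\langle\chi\rangle_\ell\le\ell/(N+\ell)$. In the other direction, termwise comparison of the series gives

$$
\frac{\lambda_{\ell+2}}{\lambda_\ell}\ge\frac{\ell^2}{4(N+2\ell)(N+2\ell+2)}.
$$

Hence, for all odd $\ell$,

$$
\frac1C\le\frac{m_{\ell+2}}{m_\ell}\le\frac{1+4/N}4\le\frac7{12}.\tag{15}
$$

**(a)** By (2) and (15), $D_L\lambda_L/\tau_L\le C(1+L/n)$. Also $d_L\ge(1+L/n)^{N-2}$. Thus $p\le CK^{1/(N-2)}$, and both claims follow from Corollary 2 with $\delta=W^{-\gamma}$.

**(b)** Let $\ell/N\to t$. The function $\log(1-u)+t\log\chi(u)$ tends to $-\infty$ at both ends of $(0,1)$. Its critical points solve $(1+t)u^2-4(1+2t)u+4t=0$. Its unique maximizer is therefore $u_t=2t/(1+2t+S)$, and

$$
\chi(u_t)=\frac{(1+t)u_t^2}{t},\qquad(1+t)(1-u_t)=2S-1-3t.
$$

By Laplace's method $\langle\chi\rangle_\ell\to\chi(u_t)$. Hence $\lambda_{\ell+2}/\lambda_\ell\to\omega$ and $m_{\ell+2}/m_\ell\to r$.

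With $2\hat\epsilon$ replaced by $y\,m_L$, the left side of (6) is

$$
\sum_{j>-L/2}\frac{m_{L+2j}/m_L}{y+(K/d_L)\,\lambda_{L+2j}/\lambda_L}.
$$

For $j\ge0$ the terms are at most $(7/12)^j/y$. For $j<0$ they are at most $d_{L+2j}/K$. This decays geometrically in $|j|$, uniformly for large $N$, because $d_\ell/d_{\ell-1}\ge1+(N-3)/\ell$.

By dominated convergence the sum tends to the left side of (11) for each $y>0$. That limit is continuous and strictly decreasing in $y$. It tends to $0$ as $y\to\infty$, and to $\infty$ as $y\to0$ because $r>\omega$. Hence $2\hat\epsilon/m_L$ converges to the root of (11), and (a) applies.

**(c)** If $L/N\to t$, Stirling's formula gives $N^{-1}\log d_L\to h(t)$ and $N^{-1}\log B(N/2,L/2)\to-h(t)/2$. With Laplace's method, for odd $L$,

$$
\frac{\log m_L}N\to\frac{h(t)}2-t\log2+\frac12\log(1-u_t)+\frac t2\log\chi(u_t)=-I(t).
$$

Take the largest odd $L$ with $d_L\le K$. Then $L/N\to t$, and $K/d_L\in[1,d_{L+2}/d_L]$ stays bounded. Every subsequence thus has a further subsequence to which (b) applies, and (c) follows. ∎

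### A.4 Details for the ReLU activation

*Proof of Theorem 6.* The eigenvalues are classical (see Bach, 2017b). We rederive them in a form that is uniform in $N$ and $\ell$.

By homogeneity and the Funk–Hecke formula, $\lambda_\ell=N\mu_\ell^2$ with $\mu_\ell=\int q_+P_\ell\,d\nu$. Thus $m_1=\frac14$, and $m_\ell=0$ for odd $\ell\ge3$. The spherical Laplacian $\Delta=(1-q^2)\partial_q^2-nq\,\partial_q$ has the property that $(\Delta+n)q_+$ is the Dirac mass at $q=0$. Pairing with $P_\ell$ gives

$$
-(\ell-1)(\ell+n)\,\mu_\ell=f_0P_\ell(0),\qquad f_0=\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma(n/2)},
$$

where $f_0$ is the density of $q$ at $0$.

Insert $P_{2j}(0)=(-1)^j(1/2)_j/(n/2)_j$, with $(a)_j$ the rising factorial. For even $\ell$ we get $|\mu_{\ell+2}/\mu_\ell|=|\ell-1|/(\ell+N+1)<1$ and

$$
m_\ell=\frac{Nf_0\,(2\ell+N-2)}{2\pi(\ell-1)^2(\ell+N-1)^2}\cdot\frac{\Gamma(\frac{\ell+1}2)\,\Gamma(\frac{\ell+N-2}2)}{\Gamma(\frac{\ell+2}2)\,\Gamma(\frac{\ell+N-1}2)}.
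$$

Now use $\Gamma(z+\frac12)/\Gamma(z)=\sqrt z\,e^{O(1/z)}$, and compare the sum over even $\ell>L$ with half the corresponding integral. For even $\ell\ge2$ and all $L\ge1$,

$$
m_\ell=\frac{e^{O(1/\ell+1/N)}}{\pi\sqrt{2\pi}}\frac{N^{3/2}(2\ell+N)}{[\ell(\ell+N)]^{5/2}},\qquad\tau_L=\frac{e^{O(1/L+1/N)}}{3\pi\sqrt{2\pi}}\Big(\frac N{L(L+N)}\Big)^{3/2},\tag{16}
$$

with absolute implied constants.

It follows that $m_L/\tau_L\le C/L$ for $L\ge1$, and clearly $m_0/\tau_0\le2$. By (2), $p$ is bounded by an absolute constant. Corollary 2 gives $\epsilon_g^*\sim\hat\epsilon$ with no restriction on the growth of $K$.

Now let $\log K/\log N\to\infty$, and put $L=nt$, so that $H(L)=K$ and $L\to\infty$. Fix $\theta\in(0,1)$ and set $L_\pm=\lfloor(1\pm\theta)L\rfloor$. We have $(\log H)'(y)=\log(1+n/y)$. Hence, for large $N$, both $H(L_+-1)/K$ and $K/H(L_-)$ are at least $\exp(\theta\min(L,n)/C)$. The entropy bounds of Section 3 then give

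$$
D_{L_-}/K\to0,\qquad D_{L_+-1}/K\to\infty.
$$

Let $\mathcal T_K$ be the sum of the eigenvalues of $\Sigma$ other than the $K$ largest, counted with multiplicity. By principal component analysis, $\mathcal T_K/2$ is the smallest teacher-averaged error attainable with $K$ fixed features (Wu and Long, 2022). We claim that for large $N$

$$
\tau_{L_+}\le\mathcal T_K\le2\hat\epsilon\le\frac{\tau_{L_-}}{1-D_{L_-}/K}.\tag{17}
$$

For the first inequality, the eigenvalues of even degree are decreasing, and at least $D_{L_+-1}/2\ge K$ of them have degree at most $L_+$.

For the second, let $\kappa=\kappa(K)$ and $\pi_\ell=\lambda_\ell/(\lambda_\ell+\kappa)\in[0,1]$. Then $2\hat\epsilon=\sum_\ell d_\ell\lambda_\ell(1-\pi_\ell)$ and $\sum_\ell d_\ell\pi_\ell=K$. Such weights remove at most the sum of the $K$ largest eigenvalues.

The third follows from $K=F(\kappa)\le D_{L_-}+\tau_{L_-}/\kappa$.

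Insert (16) into (17), and let first $N\to\infty$ and then $\theta\to0$. Since $N/(L(L+N))=(1+o(1))/(Nt(1+t))$, both $\hat\epsilon$ and $\mathcal T_K/2$ are asymptotic to the right side of (12). ∎
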